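# The Exact Trade-off between Cumulative Regret and Best-Arm Identification in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit policy with small cumulative regret cannot identify the best arm very reliably. This conflict has been quantified up to constants, and exactly in special cases such as an error level common to all instances. In this paper, we determine it exactly and instance by instance, for regret scales from logarithmic to sublinear. For any lower semicontinuous assignment of error exponents to instances, a semi-infinite linear program bounds the regret from below, and one anytime algorithm attains any upper semicontinuous regret target that this bound permits. The result covers general structured classes. We then evaluate the program for $K$ Gaussian arms with Lai–Robbins constant $c(\mu)$. Under a common superlogarithmic regret budget $B$, the best guarantee of the form $\exp(-B/(Pc(\mu)))$ has $P=\frac14\log K+O(1)$. If the regret may instead vary with the instance, the usual price of $c(\mu)$ per unit of log-confidence can be lowered on all instances at once. The optimal factor is $4$ for two arms and $1+\Theta(K^{-(\sqrt5-1)/2})$ for many arms.

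## 1 Introduction

Adaptive experiments, such as clinical trials and online tests, have two purposes. They should treat their own participants well, and they should find the best treatment for later use. In the bandit model, the first purpose is measured by the cumulative regret $R_T$. The second is measured by the probability $e_T$ that the arm recommended after $T$ rounds is not the best one.

The optimal regret is known exactly. It is $c(\mu)\log T$ on instance $\mu$, with $c$ given by Lai and Robbins [14] for unstructured arms and by Graves and Lai [10] for structured ones. If regret is ignored, $e_T$ can be made exponentially small in $T$, although in general no policy has the best exponent on every instance [2, 4, 9].

The two measures conflict. Bubeck, Munos and Stoltz [1] showed that regret $O(f(T))$ on all Bernoulli instances forces an error of order at least $e^{-Df(T)}$ for some ordering of the arms. Their theorem does not give the best constant $D$. To our knowledge, the exact question has remained open: *for which functions $C$ and $\rho$ does a single policy satisfy*

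$$R_T(\mu)\le (C(\mu)+o(1))f(T)\quad\text{and}\quad e_T(\mu)\le e^{-(\rho(\mu)-o(1))f(T)}\quad\text{for every }\mu\,?$$

Three lines of work give partial answers. The first is worst-case. Zhong, Cheung and Tan [21] bound the frontier over classes of instances, without exact constants. The second prescribes one confidence level, or one cost of error, for all instances [5, 17, 19]. In particular, Yang, Tan and Jin [19] show that error $\delta$ on every instance costs regret $(c(\mu)+o(1))\log(1/\delta)$. The third studies rare failures of regret-minimizing policies. Fan and Glynn [7] find the polynomial regret tails of asymptotically optimal policies and tune UCB to a prescribed tail exponent. Simchi-Levi, Zheng and Zhu [18] find the optimal orders of such tails, and Zhan, Han and Zhang [20] analyze the identification error of Tsallis-INF.

When $\rho$ varies, the instances become coupled: the exploration needed at $\mu$ depends on the exponents promised at all instances that could be mistaken for $\mu$. Komiyama, Tsuchiya and Honda [13] and Degenne [4] use this coupling to derive lower bounds under a budget on the number of samples. We use their argument for our lower bound, and we show that it is tight when the cost is a sublinear regret. We make three contributions.

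- **The frontier.** We answer the question above, for upper semicontinuous $C$ and lower semicontinuous $\rho$, by a necessary and sufficient condition. It holds for general structured classes, and knowledge of the horizon does not change it.
- **A common regret budget.** For Gaussian arms, we determine the price of adapting to an unknown instance up to an additive $1/4$, for every $K$.
- **The price of confidence.** For Gaussian arms and logarithmic regret, the price $c(\mu)$ of [19] cannot be lowered uniformly. At every superlogarithmic scale it can, and we find the exact order of the best improvement.

Section 2 sets up the program, the algorithm and the measures. Section 3 characterizes the frontier, and Section 4 evaluates it for Gaussian arms. Section 5 concludes. All proofs are in the appendix.

## 2 Problem Statement

This section first states the program that describes the frontier. It then builds an algorithm from the program and defines the performance measures.

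### 2.1 Optimality Conditions

Rewards are independent and come from a one-parameter exponential family, parametrized by its mean in an open interval $I$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $K$, $m$ | number of arms ($K\ge2$), and $m=K-1$ |
| $\mu\in I^K$ | an instance, that is, a vector of means |
| $b=b(\mu)$ | the best arm of $\mu$ |
| $\Delta_i$, $\Delta_{\min}$ | the gap $\mu_b-\mu_i$, and the smallest positive gap |
| $d(x,y)$ | Kullback–Leibler divergence between the laws with means $x$ and $y$ |
| $N_i(T)$ | number of pulls of arm $i$ in the first $T$ rounds |
| $\lVert\cdot\rVert$ | the maximum norm |

The learner knows a class $\mathcal M$ of instances, each with a unique best arm. We assume only that $\mathcal M$ is a countable union of compact sets. This holds for the *unstructured class* of all instances with a unique best arm. It also holds for the intersection of that class with any closed set, which covers linear and Lipschitz bandits.

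A *scale* is a nondecreasing function $f$ such that $f(t)/t$ eventually decreases to $0$. We allow two kinds. Either $f(t)=\log t$, and we put $\gamma=1$, or $f(t)/\log t\to\infty$, and we put $\gamma=0$.

Let $\mathrm{Alt}(\mu)=\{\lambda\in\mathcal M:\lambda_b=\mu_b,\ b(\lambda)\ne b\}$, where $b=b(\mu)$. For a function $\rho:\mathcal M\to(0,\infty)$, define

$$
C_\rho(\mu)=\inf_{n\ge0}\ \sum_{i\ne b}n_i\Delta_i\quad\text{s.t.}\quad\sum_{i\ne b}n_i\,d(\mu_i,\lambda_i)\ge\max\{\gamma,\rho(\lambda)\}\ \text{ for all }\lambda\in\mathrm{Alt}(\mu).\tag{1}
$$

The value is $\infty$ if no $n$ is feasible. Otherwise the infimum is attained, because the feasible set is closed and the gaps are positive. Note that $\rho$ is evaluated at the alternative $\lambda$. The choice $\rho\equiv1$ gives the Graves–Lai program.

### 2.2 Algorithm Description

Fix a lower semicontinuous $\rho$ and a finite function $C\ge C_\rho$. Write $\mathcal M$ as an increasing union of nonempty compact sets $\mathcal M_\ell$, and put

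$$\rho_\ell(\lambda)=\inf_{\lambda'\in\mathcal M}\big\{\max\{\gamma,\rho(\lambda')\}+\ell\|\lambda-\lambda'\|\big\}.$$

These functions are continuous and at least $\gamma$. By lower semicontinuity, they increase pointwise to $\max\{\gamma,\rho\}$.

A *plan of level $\ell$* consists of a center $\nu\in\mathcal M_\ell$, a radius $\eta\in(0,1/\ell]$ and an allocation $n\in[1/\ell,\infty)^K$. We require that the box $B=\{x:\|x-\nu\|\le4\eta\}$ lie in $I^K$, and that

$$\sum_i n_i\Delta_i(\nu)\le C(\nu)+\frac1\ell\sum_i\Delta_i(\nu),\tag{2}$$

$$\sum_i n_i\,d(x_i,\lambda_i)\ge\rho_\ell(\lambda)+\eta\quad\text{for all }x\in B\text{ and all }\lambda\in\mathcal M_\ell\text{ with }b(\lambda)\neq b(\nu).\tag{3}$$

**Lemma 2.1.** *For each $\ell$ there is a finite list $\mathcal P_\ell$ of plans of level $\ell$ such that every $\mu\in\mathcal M_\ell$ satisfies $\|\mu-\nu\|<\eta$ for some plan in the list.*

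The algorithm moves through the levels slowly. Let

$$\omega_j=\max\Big\{1,\Big\lfloor\min\Big(j^{1/8},\ \inf_{t:f(t)\ge j^2}\sqrt{t/f(t)}\Big)\Big\rfloor\Big\}.$$

Let $\ell_j$ be the largest $\ell$ such that all plans in $\mathcal P_\ell$ have $1/\eta\le\omega_j$ and $\max_in_i\le\omega_j$. If there is no such $\ell$, we use the empty list. Both sequences are nondecreasing and tend to infinity, and $\ell_j\le\omega_j$.

> **Repeated Verification (RV) Algorithm**
>
> Keep an *incumbent* arm, initially arm 1, and recommend it at all times. For $j=1,2,\dots$:
>
> 1. Pull the incumbent as long as the current round $t$ has $f(t)<j^2$.
> 2. *Pilot.* Pull each arm $\lceil\sqrt j\rceil$ times. Let $\bar x$ be the vector of averages of these pulls.
> 3. *Test.* Take the first plan in $\mathcal P_{\ell_j}$ such that $\|\bar x-\nu\|\le2\eta$ and $b(\nu)$ is the incumbent. Pull each arm $i$ a further $\lceil(2j-1)n_i\rceil$ times, and let $\bar y$ be the vector of averages of these pulls. The test passes if $\|\bar y-\nu\|\le4\eta$. It fails otherwise, and also if no plan qualifies.
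> 4. *Recovery.* If the test fails, extend a separate reserve sample until it has $\omega_jj^2$ observations of each arm. The arm with the largest reserve average becomes the incumbent.

We call Steps 2–4 *phase $j$*.

**Remark 2.1.** The pattern of estimation, verification and recovery comes from asymptotically optimal algorithms for structured bandits [3, 6, 10, 15]. Here the tests use fresh data, so their exponents add up over the phases. The reserve is reused, so the phases take $o(T)$ rounds on every sample path. These two properties keep the recommendation accurate at all times. □

### 2.3 Performance Measures

Let $\hat b_T$ be the arm recommended after $T$ rounds. The two measures are

$$R_T(\mu)=\sum_i\Delta_i\,\mathbb E_\mu N_i(T),\qquad e_T(\mu)=\mathbb P_\mu(\hat b_T\ne b).$$

The simple regret $\mathbb E_\mu\Delta_{\hat b_T}$ is within constant factors of $e_T$, so every exponent below applies to it as well.

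**Definition 2.1.** A pair of functions $C:\mathcal M\to[0,\infty)$ and $\rho:\mathcal M\to(0,\infty)$ is *achievable* at scale $f$ if some policy satisfies, for all $\mu\in\mathcal M$,

$$\limsup_{T\to\infty}\frac{R_T(\mu)}{f(T)}\le C(\mu),\qquad\liminf_{T\to\infty}\frac{\log(1/e_T(\mu))}{f(T)}\ge\rho(\mu).$$

The policy is allowed to depend on $T$.

## 3 Asymptotic Analysis of the Trade-off

We first give the two halves of the characterization, and then solve the program for exponents that depend on the smallest gap.

**Theorem 3.1.** *Every achievable pair $(C,\rho)$ satisfies $C\ge C_\rho$.*

**Theorem 3.2.** *Let $\rho$ be lower semicontinuous, and let $C$ be finite and upper semicontinuous. If $C\ge C_\rho$, then the RV Algorithm achieves $(C,\rho)$.*

Such a pair is therefore achievable if and only if $C\ge C_\rho$. In particular, when $C_\rho$ is finite and continuous, it is the smallest regret coefficient compatible with $\rho$, and one algorithm attains it on all instances. The RV Algorithm does not use the horizon. The scale enters (1) only through $\gamma$, so the frontier is the same at scales $\log^2T$, $\sqrt T$ and $T/\log T$.

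**Theorem 3.3.** *For the unstructured class, the following statements hold.*

*(i) If $\rho=\varphi(\Delta_{\min})$ with $\varphi$ positive and nondecreasing, then*

$$C_\rho(\mu)=\sum_{i\ne b}\Delta_i\sup_{\varepsilon>0:\ \mu_b+\varepsilon\in I}\frac{\max\{\gamma,\varphi(\varepsilon)\}}{d(\mu_i,\mu_b+\varepsilon)}.$$

*(ii) For unit-variance Gaussian arms, $f=\log$ and any $a\ge0$, the pair*

$$C^{(a)}=\sum_{i\ne b}\max\Big\{\frac2{\Delta_i},a\Big\},\qquad\rho^{(a)}=\begin{cases}(1+a\Delta_{\min}/2)^2,&a\Delta_{\min}\le2,\\ 2a\Delta_{\min},&a\Delta_{\min}>2,\end{cases}$$

*is achievable. Any achievable pair with $C\le C^{(a)}$ and $\rho\ge\rho^{(a)}$ agrees with it on all instances with distinct means.*

The case $a=0$ pairs the Lai–Robbins regret with the exponent $1$, in agreement with [7]. For $a>0$, consider an instance whose gaps all equal $2/a$. The regret there is still the Lai–Robbins regret, but the error is at most $T^{-4+o(1)}$. The cost of this gain falls on instances with larger gaps.

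## 4 Optimal Guarantees for Gaussian Arms

In this section the class is unstructured and the rewards are Gaussian with unit variance. Thus $d(x,y)=(x-y)^2/2$, and the Lai–Robbins constant is

$$c(\mu)=\sum_{i\neq b}\frac2{\Delta_i}.$$

By Theorems 3.2 and 3.3(i), the pair $(\alpha c,\alpha)$ is achievable for every constant $\alpha\ge1$. It pays $c(\mu)$ units of regret per unit of $\log(1/e_T)$, which is the fixed-confidence price of [19]. We compare the frontier with this price in two ways.

**Definition 4.1.** (i) $P_K$ is the infimum of all $P>0$ such that the pair $(1,\ 1/(Pc))$ is achievable.

(ii) $\kappa_K$ is the supremum of all $\kappa>0$ such that $(C,\ \kappa C/c)$ is achievable for some $C:\mathcal M\to(0,\infty)$.

The constant $P_K$ concerns fixed-budget identification in which the budget $f(T)$ limits regret. The constant $\kappa_K$ lets the policy choose how much regret to spend on each instance.

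To bound $P_K$, we divide the budget by a random ranking from the Plackett–Luce model [16]. Let $E_i$, $i\ne b$, be independent exponential variables with means $\Delta_i$. Let $\mathrm{rk}_i$ be the rank of $E_i$ in increasing order, and put $r_i=\mathbb E[1/\mathrm{rk}_i]$.

**Lemma 4.1.** *Fix $\varepsilon>0$ and put $p_j=\varepsilon/(\varepsilon+\Delta_j)$ for all arms $j$, so that $p_b=1$. Then, for every $i\ne b$,*

$$r_i\ge\frac{4p_i(1-p_i)}{\sum_{j\ne i}p_j}.$$

**Theorem 4.1.** *Let $\gamma=0$ and $H_m=\sum_{j=1}^m1/j$. Then $P_2=1/4$, and for every $K\ge2$,*

$$\frac{H_{K-1}}4\le P_K\le\frac{H_{K-1}+1}4.$$

The upper bound spends a share of the budget proportional to $r_i+\frac35r_i^2$ on arm $i$. The theorem shows that the $\log K$ price of adaptation, found by Carpentier and Locatelli [2] for sample budgets, persists for regret budgets with the sharp constant $1/4$. The next theorem shows that this price disappears when the regret may vary with the instance.

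**Theorem 4.2.** *Let $\theta=(\sqrt5-1)/2$. The following statements hold.*

*(i) If $\gamma=1$, then $\kappa_K=1$ for every $K$.*

*(ii) If $\gamma=0$, then $\kappa_2=4$.*

*(iii) If $\gamma=0$ and $K\ge3$, then $\kappa_K\ge1+K^{-\theta}/1100$.*

*(iv) If $\gamma=0$, then $\kappa_K\le1+O(K^{-\theta})$ as $K\to\infty$.*

The factor $4$ for two arms is familiar from problems with a known gap [8]. Here the gap is unknown. The upper bounds on $\kappa_K$ hold for arbitrary functions $C$, with no assumption of continuity or symmetry.

**Remark 4.1.** We give an informal reason for the exponent. Let $\pi_i$ be the share of arm $i$ in $c(\mu)$, and suppose that we lower $\rho$ by a small multiple of $\sum_i\pi_i^{1+\theta}$. An alternative that raises arm $i$ to $\mu_b+u\Delta_i$ gives the former best arm a share of about $\pi_i/u$. The relative saving in pulls of arm $i$ is then of order $\min_u\{u+(\pi_i/u)^{1+\theta}\}$, which is of order $\pi_i^{(1+\theta)/(2+\theta)}$. The saving matches the reduction in $\rho$ when this order is $\pi_i^\theta$, that is, when $\theta^2+\theta=1$. □

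## 5 Conclusions

We have characterized the semicontinuous pairs of regret coefficients and error exponents that one policy can achieve, at scales from logarithmic to sublinear. For Gaussian arms, the characterization gives the sharp leading constant under a regret budget, and the exact order of the best uniform improvement on the fixed-confidence price.

The guarantees are asymptotic for each fixed instance, and the lists of plans can be very large. Finite-time bounds and efficient implementations are left open. So is the case of linear regret, where there may be no time for a recovery step. We also do not know whether $P_K=H_{K-1}/4$ for $K\ge3$.

## References

[1] S. Bubeck, R. Munos and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 2011.

[2] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

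[3] R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

[4] R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

[5] R. Degenne, T. Nedelec, C. Calauzènes and V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*, 2019.

[6] K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.

[7] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.

[8] A. Garivier, E. Kaufmann and T. Lattimore. On explore-then-commit strategies. *NeurIPS*, 2016.

[9] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

[10] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

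[11] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[12] M. Khair and J. Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051.

[13] J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.

[14] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[15] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

[16] R. L. Plackett. The analysis of permutations. *Applied Statistics*, 1975.

[17] C. Qin and D. Russo. Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592.

[18] D. Simchi-Levi, Z. Zheng and F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

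[19] J. Yang, V. Y. F. Tan and T. Jin. Best arm identification with minimal regret. arXiv:2409.18909.

[20] J. Zhan, Y. Han and Z. Zhang. Does 1/2-Tsallis-INF also work well for best-arm identification? arXiv:2608.15365.

[21] Z. Zhong, W. C. Cheung and V. Y. F. Tan. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. *TMLR*, 2023.

## Appendix

We use standard facts about exponential families. The divergence $d(x,y)$ is continuous, positive for $x\neq y$, and increasing in $y$ for $y\ge x$. Let $\bar X$ be the average of $n$ independent rewards with mean $y$. The Chernoff bound gives, for every compact interval $J\subset I$ and every $\eta\in(0,1]$,

$$\mathbb P(\bar X\in J)\le e^{-n\min_{x\in J}d(x,y)},\qquad\mathbb P(|\bar X-y|\ge\eta)\le2e^{-a_yn\eta^2},\tag{A.1}$$

where $a_y>0$ depends only on $y$. We also use the change-of-measure inequality [11, Lemma 1]. It implies that, for any policy and any event $E$ determined by the first $T$ rounds and the recommendation,

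$$\sum_i\mathbb E_\mu[N_i(T)]\,d(\mu_i,\lambda_i)\ge\mathbb P_\mu(E)\log\frac1{\mathbb P_\lambda(E)}-\log2.\tag{A.2}$$

### A.1 Proof of Lemma 2.1

Fix $\nu\in\mathcal M_\ell$ and put $b=b(\nu)$. Take a minimizer of (1) at $\nu$ and add $1/\ell$ to each coordinate. This defines $n_i$ for $i\ne b$, and (2) holds for any choice of $n_b$.

The set $\mathcal A=\{\lambda\in\mathcal M_\ell:b(\lambda)\ne b\}$ is compact, because the best arm is locally constant. For integers $L\ge1$, consider its relatively open subsets

$$\mathcal A_L=\Big\{\lambda\in\mathcal A:\ \sum_{i\ne b}n_id(\nu_i,\lambda_i)+L\,d(\nu_b,\lambda_b)>\rho_\ell(\lambda)\Big\}.$$

Let $\lambda\in\mathcal A$. If $\lambda_b\ne\nu_b$, then $\lambda\in\mathcal A_L$ for large $L$. If $\lambda_b=\nu_b$, then $\lambda\in\mathrm{Alt}(\nu)$, and the added $1/\ell$ makes its constraint in (1) strict, so $\lambda\in\mathcal A_1$.

The increasing sets $\mathcal A_L$ therefore cover $\mathcal A$, and one of them equals $\mathcal A$. Take this $L$ as $n_b$. By compactness and uniform continuity, (3) holds for all sufficiently small $\eta$. So every $\nu\in\mathcal M_\ell$ is the center of a plan. A finite subcover of $\mathcal M_\ell$ by the open balls of these plans gives $\mathcal P_\ell$. □

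### A.2 Proof of Theorem 3.1

Fix $\mu$. For $i\ne b$, the ratios $\mathbb E_\mu N_i(T)/f(T)$ are bounded. Pass to a subsequence along which they converge to limits $n_i$. Then $\sum_{i\ne b}n_i\Delta_i\le C(\mu)$, and it remains to show that $n$ is feasible in (1).

Let $\lambda\in\mathrm{Alt}(\mu)$. The term of arm $b$ in (A.2) is zero. For $E=\{\hat b_T=b\}$, we have $\mathbb P_\mu(E)\to1$ and $\mathbb P_\lambda(E)\le e_T(\lambda)$. Dividing (A.2) by $f(T)$ gives $\sum_{i\ne b}n_id(\mu_i,\lambda_i)\ge\rho(\lambda)$.

If $f=\log$, take also $E=\{N_b(T)>T/2\}$. The regret is $O(\log T)$ under both instances, so Markov's inequality gives $\mathbb P_\mu(E)\to1$ and $\mathbb P_\lambda(E)=O(\log T/T)$. Hence the same sum is at least $1$. □

### A.3 Proof of Theorem 3.2

Fix $\mu$, and fix $\ell$ so large that $\mu\in\mathcal M_\ell$ and $r:=\rho_\ell(\mu)>0$. Note that $r\ge\gamma$. Constants below may depend on $\mu$ and $\ell$. Let $q_j$ be the probability that the incumbent is wrong after phase $j$.

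*Step 1: the incumbent.* We may regard the reserve as drawn from separate independent streams of rewards. By (A.1), the first $\omega_jj^2$ entries of these streams give a wrong winner with probability at most $2Ke^{-a\omega_jj^2}$, for some $a>0$.

Let $j$ be so large that $\ell_j\ge\ell$. If the incumbent is wrong, any plan chosen in phase $j$ has $b(\nu)\ne b$. Apply (3) with $\lambda=\mu$, together with (A.1) and $\eta\ge1/\omega_j$. Given the past and the pilot, the test passes with probability at most $e^{-(2j-1)(r+1/\omega_j)}$. Therefore

$$q_j\le q_{j-1}e^{-(2j-1)(r+1/\omega_j)}+2Ke^{-a\omega_jj^2}.$$

Put $v_j=q_je^{rj^2+3j}$. Since $\omega_j\to\infty$ and $j/\omega_j\to\infty$, we get $v_j\le v_{j-1}/2+1$ for large $j$. Thus

$$q_j=O(e^{-rj^2-3j}).\tag{A.3}$$

*Step 2: the error probability.* Only phases $j\le J:=\lfloor\sqrt{f(T)}\rfloor$ can start by round $T$. Their pilots, tests and recoveries take at most $D:=3K\omega_JJ^2$ rounds in total. The definition of $\omega_J$ gives $D=O(\sqrt{Tf(T)})=o(T)$.

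So some round $s\in[T-D,T]$ lies outside all phases. At that round, all phases with $j^2\le f(s)$ are complete. The recommendation at time $T$ is therefore the incumbent after some phase $j\ge J':=\lfloor\sqrt{f(T-D)}\rfloor$, and

$$e_T(\mu)\le\sum_{j\ge J'}q_j=O(e^{-rJ'^2}).$$

For large $T$ we have $f(T-D)\ge(1-D/T)f(T)$. Hence the error exponent is at least $r=\rho_\ell(\mu)$. Letting $\ell\to\infty$ shows that it is at least $\rho(\mu)$.

*Step 3: regret outside the phases.* A round $t$ between phases $j$ and $j+1$ has $f(t)<(j+1)^2$. The number of such rounds is at most $e^{(j+1)^2}$ if $\gamma=1$, and is $e^{o(j^2)}$ if $\gamma=0$. In both cases it is $O(e^{rj^2+2j})$. By (A.3), all these rounds together contribute $O(1)$ to the regret.

*Step 4: regret in the phases.* Call phase $j$ *good* if it starts with the correct incumbent and its pilot and test averages are all within $1/\omega_j$ of the true means. Each of these averages uses at least $\sqrt j$ rewards, because $n_i\ge1/\ell_j\ge j^{-1/8}$. By (A.1), the phase fails to be good with probability at most $q_{j-1}+4Ke^{-a'j^{1/4}}$, for some $a'>0$. Its length is at most $3Kj^3$. So phases that are not good contribute $O(1)$.

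Now consider a good phase with $j$ large. The plan that covers $\mu$ in Lemma 2.1 has $b(\nu)=b$ and $\|\bar x-\nu\|\le2\eta$, so some plan qualifies. The chosen plan has $\|\mu-\nu\|\le3\eta\le3/\ell_j$. Hence $\|\bar y-\nu\|\le4\eta$, and there is no recovery.

By (2) and the upper semicontinuity of $C$, uniformly over the possible choices of plan,

$$\sum_{i\ne b}n_i\Delta_i(\mu)\le\max_{i\ne b}\frac{\Delta_i(\mu)}{\Delta_i(\nu)}\Big(C(\nu)+\frac1{\ell_j}\sum_i\Delta_i(\nu)\Big)\le C(\mu)+o(1).$$

The regret of the phase, including its pilot, is thus at most $(2j-1)(C(\mu)+o(1))$. Summing over $j\le J$ gives $R_T(\mu)\le(C(\mu)+o(1))f(T)$. □

### A.4 Proof of Theorem 3.3

*Proof of (i).* Let $n_i^*$ be the $i$th supremum. Raising arm $i$ alone to $\mu_b+\varepsilon$ gives an alternative with smallest gap $\varepsilon$. So every feasible $n$ has $n_i\ge n_i^*$.

Conversely, an alternative $\lambda$ with best arm $i$ has $\lambda_i=\mu_b+\varepsilon$ for some $\varepsilon\ge\Delta_{\min}(\lambda)$. The term $n_i^*d(\mu_i,\lambda_i)$ alone then meets its constraint.

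*Proof of (ii).* Put $n(x)=\max\{2/x^2,a/x\}$ and $\varphi(\varepsilon)=\inf_{x>0}n(x)(x+\varepsilon)^2/2$. The infimum is attained at $x=\max\{\varepsilon,2/a\}$, or as $x\to\infty$ if $a=0$. This gives $\rho^{(a)}=\varphi(\Delta_{\min})\ge1$.

By construction, $\sup_\varepsilon2\varphi(\varepsilon)/(x+\varepsilon)^2\le n(x)$. Equality follows by letting $\varepsilon\to0$ when $ax\le2$, and by taking $\varepsilon=x$ otherwise. Part (i) and Theorem 3.2 now show that the pair is achievable.

Let $(C,\rho)$ be achievable and at least as good. By Theorem 3.1 and the proof of (i), at every $\mu$ the minimizer of (1) must be $n_i=n(\Delta_i)$. Hence $C=C^{(a)}$. Given $\lambda$ with distinct means, form $\mu$ by lowering its best arm to $x$ below its second-best mean. Then $\lambda\in\mathrm{Alt}(\mu)$, so $\rho(\lambda)\le n(x)(x+\Delta_{\min}(\lambda))^2/2$. Taking the infimum over $x$ gives $\rho(\lambda)\le\rho^{(a)}(\lambda)$. □

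### A.5 Proof of Lemma 4.1

Let $Z$ be the likelihood ratio that changes the mean of $E_i$ from $\Delta_i$ to $\varepsilon$. Direct integration gives

$$(\mathbb E\sqrt Z)^2=\frac{4\varepsilon\Delta_i}{(\varepsilon+\Delta_i)^2}=4p_i(1-p_i).$$

Under the new law, the event $E_j<E_i$ has probability $p_j$ for $j\ne i,b$. Since $p_b=1$, we get $\mathbb E[Z\,\mathrm{rk}_i]=\sum_{j\ne i}p_j$. The claim follows from the Cauchy–Schwarz inequality $(\mathbb E\sqrt Z)^2\le\mathbb E[1/\mathrm{rk}_i]\,\mathbb E[Z\,\mathrm{rk}_i]$. □

### A.6 Proof of Theorem 4.1

Put $S=c/2$. When $\gamma=0$, the value of (1) is positively homogeneous in $\rho$. So Theorems 3.1 and 3.2 give $P_K=\sup_\mu C_{1/c}(\mu)$. With $s_j=\lambda_j-\mu_j$, the constraints read

$$\sum_{j\ne b}n_js_j^2\ge\frac1{S(\lambda)}.\tag{A.4}$$

For $K=2$, Theorem 3.3(i) with $\varphi(\varepsilon)=\varepsilon/2$ gives $P_2=1/4$.

*Lower bound.* We use gaps at separated scales, as is done for sample budgets in [12]. Number the suboptimal arms $1,\dots,m$, take $\Delta_j=M^j$, and let $M\to\infty$. Raising arm $i$ to $\mu_b+\Delta_i$ gives $S(\lambda)=(i+o(1))/\Delta_i$. Then (A.4) forces $n_i\Delta_i\ge1/(4i+o(1))$. Summing over $i$ gives $P_K\ge H_m/4$.

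*Upper bound.* For any $\mu$, take $n_i=(r_i+\frac35r_i^2)/(4\Delta_i)$. The ranks form a permutation of $1,\dots,m$, so $\sum_ir_i=H_m$. Also $\sum_ir_i^2\le\sum_i\mathbb E[\mathrm{rk}_i^{-2}]<5/3$. The cost of $n$ is therefore at most $(H_m+1)/4$.

It remains to verify (A.4) for an alternative $\lambda$ with best arm $i$. With $p_j$ as in Lemma 4.1, put $N=\sum_{j\ne i}p_j\ge1$ and $Q=\sum_{j\ne i}p_j^2$. The difference $Q-2p_iN$ tends to $1$ as $\varepsilon\to0$, and it is at most $0$ at $\varepsilon=\Delta_i$. So we can choose $\varepsilon\in(0,\Delta_i]$ with $Q=2p_iN$. Then $p_i\le1/2$, and Lemma 4.1 gives

$$r_i\ge\frac{4\varepsilon\Delta_i}{(\varepsilon+\Delta_i)^2N}\ge\frac{2p_i}N=\frac Q{N^2}.\tag{A.5}$$

The gaps of $\lambda$ are $g_j=s_i-\Delta_i+\Delta_j-s_j$ for $j\ne i$, where $s_b=0$. By the Cauchy–Schwarz inequality, $N^2\le S(\lambda)\sum_{j\ne i}p_j^2g_j$. Put $y=s_i/(\varepsilon+\Delta_i)$. Using $p_j\Delta_j=\varepsilon(1-p_j)$ and $Q(\varepsilon+\Delta_i)=2\varepsilon N$, we obtain

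$$\frac1{S(\lambda)}\le\frac{Q(s_i-\Delta_i)+\varepsilon(N-Q)-\sum_{j\ne i,b}p_j^2s_j}{N^2}=\frac\varepsilon N(2y-1)-\sum_{j\ne i,b}\frac{p_j^2s_j}{N^2}.$$

For $j\ne i,b$, we have $\sum_{l\ne j}p_l\le N+p_i\le3N/2$. Lemma 4.1 applied to arm $j$ gives $r_j\ge8p_j(1-p_j)/(3N)$. Since $4n_j\ge r_j/\Delta_j$,

$$-\frac{p_j^2s_j}{N^2}-n_js_j^2\le\frac{p_j^4}{4n_jN^4}\le\frac{\varepsilon p_j^3(1-p_j)}{r_jN^4}\le\frac{3\varepsilon p_j^2}{8N^3}.$$

We sum over $j$ and apply both bounds in (A.5):

$$\frac1{S(\lambda)}-\sum_{j\ne i,b}n_js_j^2\le\frac\varepsilon N\Big(2y-1+\frac38r_i\Big)\le\frac\varepsilon N\cdot\frac{y^2}{1-\frac38r_i}\le\frac{r_is_i^2}{4\Delta_i(1-\frac38r_i)}.$$

Finally, $(1-\frac38r)^{-1}\le1+\frac35r$ for $r\in[0,1]$. So the last expression is at most $n_is_i^2$, which proves (A.4). □

### A.7 Proof of Theorem 4.2

For $i\ne b$, let $\pi_i=2/(c\Delta_i)$. These shares sum to $1$. We repeatedly use the identity $(1-\theta)(1+\theta)=\theta$.

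*Proof of (i).* The pair $(c,1)$ is achievable, so $\kappa_K\ge1$. Suppose that $(C,\rho)$ is achievable with $\rho=\kappa C/c$, and let $\alpha=\max\{1,\inf\rho\}$. Theorems 3.1 and 3.3(i) give $C\ge\alpha c$. Hence $\alpha\ge\inf\rho\ge\kappa\alpha$, and so $\kappa\le1$.

*Preparation for (ii) and (iv).* Suppose that $(C,\rho)$ is achievable with $\rho=\kappa C/c$ and $\kappa\ge1$. By Theorem 3.1, every $\mu$ has a feasible $n$ with $\sum_in_i\Delta_i\le c(\mu)\rho(\mu)/\kappa$. We draw two consequences.

First, choose any numbers $\varepsilon_i>0$, and let $\mu^i$ be $\mu$ with arm $i$ raised to $\mu_b+\varepsilon_i$. Feasibility gives $n_i\ge2\rho(\mu^i)/(\Delta_i+\varepsilon_i)^2$, so

$$\rho(\mu)\ge\kappa\sum_{i\ne b}\pi_i\,(1+\varepsilon_i/\Delta_i)^{-2}\rho(\mu^i).\tag{A.6}$$

Second, $\sum_in_i\le2m\rho(\mu)/\Delta_{\min}^2$. Hence every $\lambda\in\mathrm{Alt}(\mu)$ satisfies

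$$\rho(\lambda)\le m\big(\|\lambda-\mu\|/\Delta_{\min}(\mu)\big)^2\rho(\mu).\tag{A.7}$$

The *top* of an instance is its largest mean. An instance is *$L$-flat* if all its positive gaps equal $L$. To *flatten $\mu$ to gap $g$*, we set all means to $\mu_b$ and then raise one arm other than $b$ by $g$. The result is $g$-flat and lies in $\mathrm{Alt}(\mu)$.

**Claim.** *There are no constants $\alpha\in(0,1)$ and $D>0$ with the following property: for every $L>0$ and every $L$-flat $\mu$, some $L$-flat $\mu'$ has $\rho(\mu')\le\alpha\rho(\mu)$ and $0\le\mathrm{top}(\mu')-\mathrm{top}(\mu)\le DL$.*

Suppose that such constants exist. Fix a $1$-flat instance $\mu^0$ with top $0$, and flatten it to gap $L\le1/2$. Apply the property $\lfloor1/(2DL)\rfloor$ times. The top is now some $x\in(0,1]$. Flatten to gap $2-x$, and then to gap $1$.

We arrive at one of the $K$ instances that are $1$-flat with top $3$. By (A.7), its value of $\rho$ is at most

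$$4m\cdot\alpha^{\lfloor1/(2DL)\rfloor}\cdot\frac{9m}{L^2}\cdot9m\cdot\rho(\mu^0).$$

This tends to $0$ as $L\to0$, while $\rho$ is positive on those $K$ instances. The contradiction proves the Claim.

*Proof of (ii).* Since $P_2=1/4$, we have $\kappa_2\ge4$. With two arms, every instance is flat, and (A.6) with $\varepsilon_i=\Delta_i$ gives $\rho(\mu^i)\le(4/\kappa)\rho(\mu)$. The Claim, with $D=1$, rules out $\kappa>4$.

*Proof of (iii).* Define

$$\Psi=\sum_{i\ne b}\pi_i^{1+\theta}\in[m^{-\theta},1],\qquad x=1-\max_i\pi_i,\qquad\rho=\min\{1-\Psi/16,\ 16x\}.$$

For $K\ge3$, the function $\rho$ is continuous and takes values in $(0,1)$. By Theorem 3.2, it suffices to show that

$$C_\rho\le(1-m^{-\theta}/1100)\,c\rho.\tag{A.8}$$

Write $n_j=2h_j/\Delta_j^2$ and $t_j=(\lambda_j-\mu_j)/\Delta_j$. The cost in (1) becomes $c\sum_j\pi_jh_j$, and the constraint becomes $\sum_jh_jt_j^2\ge\rho(\lambda)$.

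If $\lambda$ has best arm $i$, then $t_i=1+u$ for some $u>0$, and arm $b$ has gap $u\Delta_i$ in $\lambda$. Suppose also that $t_j\le1/2$ for all $j\ne i,b$. Then each such arm has gap at least $\Delta_j/2$ in $\lambda$, so

$$\pi_b(\lambda)\ge\frac{\pi_i}{\pi_i+2u(1-\pi_i)}.\tag{A.9}$$

*Case 1: $\rho(\mu)=16x$.* Let $i$ have the largest share. Take $h_i=8x/\pi_i$, and $h_j=4$ for $j\ne i$. If $t_j>1/2$ for some $j\ne i$, the constraint holds because $\rho\le1$. Otherwise $i$ is the best arm of $\lambda$, and (A.9) gives

$$\rho(\lambda)\le16(1-\pi_b(\lambda))\le32ux/\pi_i\le h_i(1+u)^2.$$

So $h$ is feasible. Also $\sum_j\pi_jh_j=12x=\frac34\rho(\mu)$, which gives (A.8).

*Case 2: $\rho(\mu)=1-\Psi/16$.* Then $x\ge15/256$. Take

$$h_j=1-\frac{\pi_j^\theta}{16}\Big(1+\frac{1-\pi_j}4\Big)\ge\frac{59}{64}.$$

Let $\lambda$ have best arm $i$, and put $w=\pi_i^\theta/16$. If $t_j>1/2$ for some $j\ne i$, then $\sum_jh_jt_j^2\ge\frac{59}{64}\cdot\frac54>1$. If $u\ge w$, then $h_it_i^2\ge(1-\frac54w)(1+2w)\ge1$. In both situations the constraint holds.

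In the remaining situation (A.9) applies with $u<w$. By concavity, and since $1-\theta>3/8$, we have $\pi_i^{1-\theta}\le1-\frac38(1-\pi_i)$. Therefore

$$\pi_b(\lambda)\ge\frac{\pi_i^{1-\theta}}{\pi_i^{1-\theta}+(1-\pi_i)/8}\ge\frac{\pi_i^{1-\theta}}{1-(1-\pi_i)/4}.$$

It follows that $\Psi(\lambda)\ge\pi_b(\lambda)^{1+\theta}\ge\pi_i^\theta\big(1+(1-\pi_i)/4\big)$. Thus $\rho(\lambda)\le h_i\le h_it_i^2$, and $h$ is feasible. Finally,

$$\sum_j\pi_jh_j\le\rho(\mu)-x\Psi/64\le\rho(\mu)(1-m^{-\theta}/1100),$$

which gives (A.8).

*Proof of (iv).* We return to the pair $(C,\rho)$ of the preparation. Let $m$ be large and put $\delta=m^{-\theta}$. All implied constants are universal. Call $\mu$ *regular at scale $L$* if its sorted positive gaps satisfy

$$\frac{j\delta}{4+j\delta}\,L\le\Delta_{(j)}\le L,\qquad j=1,\dots,m.$$

We will pass from any regular instance to another one at which $\rho$ is smaller by a factor $\kappa(1-O(\delta))$.

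*Step 1: near and far arms.* Fix $\mu$ regular at scale $L$. A suboptimal arm of $\mu$ is *near* if $\Delta_i<L/2$, and *far* otherwise. We keep these labels as the instance changes.

Give an arm with current gap $g$ the *weight* $z=2L/(mg)$. In any instance whose gaps are at most $2L$, the share of an arm is at most its weight. If the $j$th smallest gap of $\mu$ belongs to a near arm, then $j<4/\delta$ and its weight is at most $16m^{\theta-1}/j$. In particular, far arms exist. The weights $z_i$ in $\mu$ satisfy

$$\sum_{i\text{ near}}z_i^{1+\theta}=O(\delta),\qquad\sigma:=\sum_{i\text{ near}}z_i=O(m^{\theta-1}\log m).\tag{A.10}$$

Since $2(1-\theta)>\theta$, we also have $\sigma^2=O(\delta)$.

*Step 2: routes.* We use two kinds of move.

- A *long move* raises a far arm to $\delta L$ above the current top.
- A *short move* on an arm with gap $g$ and weight $z$ is allowed if $8z^\theta<1$. It raises that arm to $2z^\theta g$ above the current top. The displaced best arm then has gap less than $g/4$ and weight $z'=z^{1-\theta}/2\le1/2$.

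A *route* starts at $\mu$, makes zero or more allowed short moves, and ends with one long move. Its first short move is on a near arm, and each later one is on the arm just displaced. The weights increase at least fourfold along these moves, so there are finitely many routes. Let $\rho_*$ be the smallest value of $\rho$ at their endpoints.

The short moves of a route raise the top by less than $L/6$ in total. So the whole route raises it by some $h\in[\delta L,L]$, and all gaps stay at most $2L$. We check that the endpoint is regular at scale $L'=L+h$.

Its gaps $\Delta'$ all lie in $[\delta L,L']$, which suffices for $j\le2$. The short moves alternate between one near arm and the original best arm. Every other suboptimal arm of the endpoint has gap $\Delta_i+h$. For $j\ge3$ we therefore have $\Delta'_{(j)}\ge\Delta_{(j-2)}+h$, and

$$1-\frac{\Delta'_{(j)}}{L'}\le\frac{L-\Delta_{(j-2)}}{L+h}\le\frac4{(4+(j-2)\delta)(1+\delta)}\le\frac4{4+j\delta}.$$

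This is the required bound.

*Step 3: the decrease of $\rho$.* Define the *value* of a move as its term $(1+\varepsilon_i/\Delta_i)^{-2}\rho(\mu^i)$ in (A.6), applied at the instance where the move is made. A long move that ends a route has value at least $(1-4\delta)\rho_*$. Put $\beta=2(4\delta+\sigma)$. We show that a short move on a route, made on an arm of weight $z$, has value at least

$$(1-8z^\theta-\beta)\rho_*.\tag{A.11}$$

If the move is not allowed, (A.11) is negative, and we may use it as a lower bound for the corresponding term of (A.6). For allowed moves we use backward induction along the routes.

Let the move lead to $\mu'$. Apply (A.6) at $\mu'$, using long moves for the far arms and the short move for the displaced arm. Drop the terms of the other near arms, whose shares total at most $\sigma$. Since $\kappa\ge1$,

$$\rho(\mu')\ge\big(1-\sigma-4\delta-z'(8z'^{\,\theta}+\beta)\big)\rho_*\ge(1-4z^\theta-\beta)\rho_*.$$

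The last step uses $z'\le1/2$ and $z'^{\,1+\theta}\le z^\theta/2$. Multiplying by $(1+2z^\theta)^{-2}\in[1-4z^\theta,1]$ proves (A.11).

Now apply (A.6) at $\mu$, using long moves for the far arms and short moves for the near arms. By (A.10) and (A.11), there is a universal constant $A$ such that

$$\rho(\mu)\ge\kappa\Big(1-4\delta-\sum_{i\text{ near}}z_i(8z_i^\theta+\beta)\Big)\rho_*\ge\kappa(1-A\delta)\rho_*.$$

*Step 4: iteration.* Suppose that $\chi:=\kappa(1-A\delta)>1$. An $L$-flat instance $\mu$ is regular at scale $L$. Apply Step 3 a total of $k$ times, each time moving to an endpoint that attains $\rho_*$. We reach an instance that is regular at some scale $L_k\in[L,2^kL]$. Its top has risen by $L_k-L$, and its value of $\rho$ is at most $\chi^{-k}\rho(\mu)$.

Flatten this instance to gap $L$. No mean moves by more than $2L_k$, and the smallest gap before flattening is at least $\delta L_k/5$. By (A.7), we obtain an $L$-flat instance $\mu'$ with

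$$\rho(\mu')\le100\,m\,\delta^{-2}\chi^{-k}\rho(\mu),\qquad0\le\mathrm{top}(\mu')-\mathrm{top}(\mu)\le2^kL.$$

For a large fixed $k$, this contradicts the Claim. Hence $\kappa\le(1-A\delta)^{-1}=1+O(K^{-\theta})$. □
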